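\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb,amsmath,amsthm,mathrsfs,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\ps}[2]{\langle #1,#2\rangle}
\newcommand{\dH}{d_{\mathscr H}}
\newcommand{\Epi}{\mathcal Epi_{loc}}
\newcommand{\half}{[0,+\infty[}
\newcommand{\nn}{\mathsf n}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\bdr}{bdr}
\DeclareMathOperator{\inte}{int}

\begin{document}

\begin{frontmatter}

\title{Singular Variation and the Distance to the Value Function for Weak Epigraphical Solutions of Hamilton-Jacobi-Bellman Equations}
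\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study lower semicontinuous weak solutions, vanishing at infinity, of state constrained Hamilton-Jacobi-Bellman equations on infinite horizon. The Hamiltonian is measurable in time, Lipschitz in the state, and convex with linear growth in the fiber. Solutions whose epigraph is continuous and of locally bounded variation in time are never unique, contrary to a statement in the literature. We show that the singular part of that variation controls the loss of uniqueness. Under outward pointing conditions, and for a Lagrangian bounded near the boundary, the Hausdorff distance between the epigraphs of a solution and of the value function is at most a constant times an exponentially weighted mass of the singular part, provided this mass is small. Without the bound on the Lagrangian, an explicit term is added. Smallness cannot be dispensed with under state constraints. In their absence it is not needed, and we find the optimal weight. The estimate also allows for jumps and for a residual in the equation. It yields uniqueness as soon as the distance to the epigraph from each point of a dense set is locally absolutely continuous in time.
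\end{abstract}

\end{frontmatter}

\section{Introduction}

The theory of weak solutions of first-order Hamilton-Jacobi equations has grown out of the viscosity solutions of Crandall and Lions \cite{CL}. For convex Hamiltonians it was extended to lower semicontinuous functions by Barron and Jensen \cite{BJ} and by Frankowska \cite{F}, and this is the natural class under state constraints (cf. \cite{FM,FV}). Hamiltonians that are only measurable in time were treated by Ishii \cite{I} for continuous solutions, and by Frankowska, Plaskacz, and Rze\.zuchowski \cite{FPR} for semicontinuous ones. In the latter approach the Hamilton-Jacobi-Bellman (HJB) equation
\begin{equation}\label{hjb}
-u_t+H(t,x,-u_x)=0\quad\text{in } ]0,+\infty[\times\Omega
\end{equation}
is imposed on the normals to the epigraph of $u$, for almost every $t$ only. Some regularity of the tube $t\rightsquigarrow\epi u(t,\cdot)$ has to make up for the neglected times.

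On infinite horizon, with a closed constraint set $\Omega$ and an outward pointing condition, Basco and Frankowska \cite[Theorem 3.3]{BF} characterized the value function $V$ among the weak solutions vanishing at infinity. Versions with hypotheses on $H$ alone are due to Basco \cite{B20} and to Misztela and Plaskacz \cite[Theorem 4.7]{MP}, whose theorem is the most recent one known to us. These results require the tube to be locally absolutely continuous, and the Fenchel transform of $H$ to be bounded below by an integrable function of time. In \cite[Theorem 3.3]{B22} Basco drops the lower bound, and asserts existence and uniqueness in the class $\Epi$ of functions whose tube is continuous and of locally bounded variation.

This assertion does not hold as stated. Adding a Cantor function of $t$ to a solution changes neither its class nor, for almost every $t$, its normals. The fault lies in the viability theorem \cite[Corollary 4.5]{B22}, which fails for the equation $x'=0$ and the tube whose graph is that of a Cantor function. It remains to understand what the equation does determine in $\Epi$.

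Our main result (Theorem \ref{main}) answers this with an estimate. Let $u\in\Epi$ be a weak solution vanishing at infinity, and let $\nu_u$ be the singular part of the variation of its tube. Assume the Lipschitz, growth, and controllability conditions of Section 3, that $V$ is finite as in \cite{B22}, and that the Lagrangian is bounded on its domain near $\bdr\Omega$. Then
\begin{equation}\label{intro}
\dH\big(\epi u(t,\cdot),\epi V(t,\cdot)\big)\le C\int_t^{+\infty}e^{\gamma(s-t)}\,d\nu_u(s)
\end{equation}
whenever the integral is below a threshold depending only on the data. Without the bound on the Lagrangian there is one more term, which vanishes when $\nu_u=0$. The linear rate, the exponential weight, and the threshold are all needed (Proposition \ref{sharp}). When $\Omega=\R^n$ there is no threshold, and we obtain an explicit bound which is attained.

The theorem applies beyond $\Epi$. The tube may jump, the equation may hold up to a residual, and time regularity is required only of the real functions $t\mapsto\dist(X,\epi u(t,\cdot))$, for $X$ in a dense set. If these are locally absolutely continuous, then a weak solution vanishing at infinity equals $V$ (Corollary \ref{uniq}). This contains the uniqueness statements of \cite{BF,MP}, and needs neither uniformity in $X$ nor the integrable lower bound.

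Three ideas in the proof come from earlier work. Differentiating the distance between a tube and a reachable set is the method of \cite{FPR}. Projecting onto the tube at the nodes of a partition is Moreau's catching-up scheme \cite{Mo} (see \cite{CM} for perturbed sweeping processes of bounded variation). Trajectories are corrected near $\bdr\Omega$ by the construction of Frankowska and Mazzola \cite{FM,FM2}, also used in \cite{B22,BF2}. The additional difficulty here is that the singular motion can carry points of the epigraph to $\bdr\Omega$, where half of the equation is lost. Interior trajectories therefore do not suffice. We need trajectories whose distance from the boundary exceeds, at each time, the error accumulated from infinity.

Section 2 fixes the notation, Section 3 states the results, and Section 4 proves them. The trajectories just mentioned are constructed in the Appendix.

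\section{Preliminaries and Notations}

We write $B(x,r)$ for the closed Euclidean ball, with $B(x,0)=\{x\}$, and $\inte E$, $\bdr E$, $E^c$, $E^-$ for the interior, boundary, complement, and negative polar of a set $E$. We put $a^+=\max\{a,0\}$ and $\dist(x,\emptyset)=+\infty$. The Pompeiu-Hausdorff distance of two non-empty sets is
\[
\dH(E,E')=\sup_X|\dist(X,E)-\dist(X,E')|.
\]

The Lebesgue measure is $\mu$. By a \emph{measure} we mean a non-negative Borel measure $\nu$ on $\half$ that is finite on compact sets, and we write its Lebesgue decomposition as $\nu=\dot\nu\mu+\nu^\perp$. The class $\mathcal L_{loc}$ consists of the non-negative locally integrable functions $g$ on $\half$ such that $\sup_t\int_t^{t+\eps}g\to0$ as $\eps\to0$.

The contingent cone and the limiting normal cone to $E$ at $X$ are $\mathscr T_E(X)$ and $\mathscr N_E(X)$. Recall that $\varphi\in\mathscr T_E(X)^-$ if and only if $\ps{\varphi}{X'-X}\le o(|X'-X|)$ for $X'\in E$. Throughout, $\Omega\subset\R^n$ is closed and non-empty. As in \cite{B22}, $N_\Omega(y;\eta)$ is the set of unit vectors lying in the closed convex hull of $\mathscr N_\Omega(y')$ for some $y'\in\bdr\Omega\cap B(y,\eta)$, and
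\begin{align*}
\Sigma_\Omega(y;\eta,r)&=\{v\mid \ps{v}{\nn}\ge r\text{ for all }\nn\in N_\Omega(y;\eta)\},\\
\Gamma_\Omega(y;\eta)&=\{v\mid \ps{v}{\nn}\le 0\text{ for some }\nn\in N_\Omega(y;\eta)\}.
\end{align*}

For an extended real function $u$ on $\half\times\Omega$ we put $\dom u=\{u<+\infty\}$ and
\begin{gather*}
E_u(t)=\{(x,z)\in\Omega\times\R\mid z\ge u(t,x)\},\qquad d_u(t,X)=\dist(X,E_u(t)),\\
\|u\|_t=\sup\{|u(t,x)|\mid x\in\dom u(t,\cdot)\}.
\end{gather*}
We call $u$ \emph{admissible} if it is lower semicontinuous, never equals $-\infty$, and $E_u(t)\ne\emptyset$ for all $t$. Then $d_u$ is lower semicontinuous, $1$-Lipschitz in $X=(x,z)$, and non-increasing in $z$.

An admissible $u$ belongs to $\Epi$ if every $d_u(\cdot,X)$ is continuous and $E_u$ has finite variation with respect to $\dH$ on compact intervals. This restates the definition in \cite{B22}, with the value $-\infty$ excluded. For such $u$, let $\mathrm{var}_u$ be the Stieltjes measure on $]0,+\infty[$ of the function that assigns to $t$ the variation of $E_u$ on $[0,t]$. We call $\nu_u:=\mathrm{var}_u^\perp$ the \emph{singular variation} of $u$.

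\section{The Main Result}

Let $H:\half\times\R^n\times\R^n\to\R$. Denote by $L(t,x,\cdot)$ the Fenchel transform of $H(t,x,\cdot)$, and put $F(t,x)=\dom L(t,x,\cdot)$. We assume:
\begin{enumerate}[leftmargin=3em]
\item[\textbf{H.1}] $H$ is Lebesgue measurable in $t$ and convex in $p$;
\item[\textbf{H.2}] there are $k\in\mathcal L_{loc}$ and a locally integrable $c\ge0$ such that, for a.e. $t$, all $x,y,p\in\R^n$, and all $v\in F(t,x)$,
\begin{align*}
|H(t,x,p)-H(t,y,p)|&\le k(t)\sqrt{1+|p|^2}\,|x-y|,\\
|v|+|L(t,x,v)|&\le c(t)(1+|x|).
\end{align*}
\end{enumerate}
The sets $F(t,x)$ are then non-empty, compact, and convex. The homogeneous extension of $H$ is
\[
\mathcal H(t,x,(p,q))=\max_{v\in F(t,x)}\{\ps pv-qL(t,x,v)\},\qquad q\ge0 .
\]
We use the following controllability assumptions, which are void if $\Omega=\R^n$:
\begin{enumerate}[leftmargin=3em]
\item[\textbf{C.1}] there is $\sigma\in\mathcal L_{loc}$ such that $|v|+|L(t,y,v)|\le\sigma(t)$ for a.e. $t$, all $y\in\bdr\Omega$, and all $v\in F(t,y)$;
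\item[\textbf{C.2}] there are $\eta,r,M>0$ such that, for a.e. $t$, if $\dist(y,\bdr\Omega)\le\eta$ and $v\in F(t,y)\cap\Gamma_\Omega(y;\eta)$, then some $w\in F(t,y)\cap B(v,M)$ satisfies $w,\,w-v\in\Sigma_\Omega(y;\eta,r)$;
\item[\textbf{C.3}] $F(t,y)\cap\Sigma_\Omega(y;\eta,r)\neq\emptyset$ for a.e. $t$ and all $y\in\bdr\Omega$.
\end{enumerate}
We also fix a locally integrable $\lambda\ge0$ such that $w$ in \textbf{C.2} can be chosen with
\begin{equation}\label{lambda}
L(t,y,w)\le L(t,y,v)+M+\lambda(t)(1+|y|).
\end{equation}
This is no restriction, since $\lambda=2c$ always works. If $L$ is bounded on its domain for $\dist(y,\bdr\Omega)\le\eta$, we may enlarge $M$ and take $\lambda=0$.

A \emph{trajectory} is a locally absolutely continuous $\xi$ with $\xi'(s)\in F(s,\xi(s))$ a.e. It is \emph{feasible} if it stays in $\Omega$. We write $\ell_\xi(s)=L(s,\xi(s),\xi'(s))$ and define the value function by
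\[
V(t,x)=\inf\Big\{\liminf_{T\to+\infty}\int_t^T\ell_\xi\ \Big|\ \xi\text{ feasible on }[t,+\infty[,\ \xi(t)=x\Big\},
\]
with $\inf\emptyset=+\infty$. The condition at infinity is that of \cite{BF,MP}:
\begin{equation}\label{van}
\lim_{T\to+\infty}\|u\|_T=0,\qquad \dom V(T,\cdot)\subset\dom u(T,\cdot)\ \text{ for all large }T.
\end{equation}
It holds in particular if $\sup_{x\in\Omega}|u(T,x)|\to0$, as is required in \cite{B22}.

\begin{definition}[Solutions up to a Measure]\label{def}
Let $u$ be admissible and let $\nu$ be a measure. We call $u$ a \emph{$\nu$-supersolution} if:
\begin{enumerate}
\item[(a)] for a.e. $t$, all $x\in\dom u(t,\cdot)$, and all $(p_0,P)\in\mathscr T_{\epi u}(t,x,u(t,x))^-$, where $p_0\in\R$ and $P\in\R^{n+1}$,
\[
-p_0+\mathcal H(t,x,-P)\ge-\dot\nu(t)|P|;
\]
\item[(b)] for every $X$ in a dense subset of $\R^{n+1}$ there is a locally integrable $g_X$ such that
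\[
d_u(b,X)-d_u(a,X)\le\int_a^bg_X+\nu^\perp([a,b[)\quad\text{for all }0\le a<b.
\]
\end{enumerate}
We call $u$ a \emph{$\nu$-subsolution} if, with the same quantifiers:
\begin{enumerate}
\item[(a$'$)] $-p_0+\mathcal H(t,x,-P)\le\dot\nu(t)|P|$ whenever $x\in\inte\Omega$;
\item[(b$'$)] $d_u(a,X)-d_u(b,X)\le\int_a^bg_X+\nu^\perp(]a,b])$.
\end{enumerate}
A \emph{weak epigraphical solution} of \eqref{hjb}, in the sense of \cite{B22}, is an admissible function satisfying (a) and (a$'$) with $\dot\nu=0$.
\end{definition}

Given $\gamma>0$, we measure the size of $\nu$ after time $t$ by
\[
\Lambda_\nu(t)=\int_{[t,+\infty[}e^{\gamma(s-t)}\,d\nu(s),\qquad
\Theta_\nu(t)=\sum_{j\ge0}\omega_{t,j}\big(\Lambda_\nu(t+j)\big),
\]
where
\[
\omega_{t,j}(\eps)=\sup\Big\{\int_A\lambda(s)e^{\int_t^sc}\,ds\ \Big|\ A\subset[t+j,t+j+2],\ \mu(A)\le\eps\Big\}.
\]
Note that $\Theta_\nu=0$ if $\lambda=0$ or $\nu=0$.

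\begin{theorem}\label{main}
Assume \textnormal{\textbf{H.1-2}} and \textnormal{\textbf{C.1-2}}. There are $\gamma,C,\delta_*>0$, depending only on $\eta,r,M,k,\sigma$, with the following property. Let $u$ satisfy \eqref{van}, let $\nu$ be a measure, and let $t\ge0$ be such that $\Lambda_\nu(t)\le\delta_*$ and $\Theta_\nu(t)<+\infty$. Put
\[
\varrho(x)=C\big(\Lambda_\nu(t)+(1+|x|)\Theta_\nu(t)\big).
\]
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item If $u$ is a $\nu$-supersolution, then every $(x,z)\in E_u(t)$ lies within distance $\varrho(x)$ of some point of $E_V(t)$.
\item If $u$ is a $\nu$-subsolution, and \textnormal{\textbf{C.3}} holds or $\nu=0$, then every $(x,z)\in E_V(t)$ lies within distance $\varrho(x)$ of some point of $E_u(t)$.
\end{enumerate}
If $\Omega=\R^n$, the conditions on $\Lambda_\nu$ and $\Theta_\nu$ are not needed, and \textnormal{(i)} and \textnormal{(ii)} hold with $\varrho(x)$ replaced by
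\[
W_\nu(t)=\int_{[t,+\infty[}e^{\int_t^sk}\,d\nu(s)
\]
whenever this is finite.
\end{theorem}

\begin{corollary}[Existence and Uniqueness]\label{uniq}
Assume \textnormal{\textbf{H.1-2}} and \textnormal{\textbf{C.1-2}}. A weak epigraphical solution $u$ satisfying \eqref{van} equals $V$ if and only if $d_u(\cdot,X)$ is locally absolutely continuous for every $X$ in a dense set. A solution with these properties exists if and only if $V\not\equiv+\infty$ and $\|V\|_T\to0$.
\end{corollary}

\begin{corollary}[The Class $\Epi$]\label{bv}
Assume \textnormal{\textbf{H.1-2}}, \textnormal{\textbf{C.1-2}}, and $V<+\infty$ everywhere. Then \textnormal{\textbf{C.3}} holds. Every weak epigraphical solution $u\in\Epi$ satisfying \eqref{van} is a $\nu_u$-supersolution and a $\nu_u$-subsolution, and $u=V$ if and only if $\nu_u=0$. If moreover $\lambda=0$, then \eqref{intro} holds whenever $\Lambda_{\nu_u}(t)\le\delta_*$.
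\end{corollary}

\begin{proposition}[Sharpness]\label{sharp}
Let $\mathcal S$ be the set of weak epigraphical solutions $u\in\Epi$ with $\sup_{x\in\Omega}|u(T,x)|\to0$. Let $\nu$ be a singular measure with compact support and no atoms.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item Assume \textnormal{\textbf{H.1-2}} and \textnormal{\textbf{C.1-2}}. If $u\in\mathcal S$, then $\tilde u(t,x)=u(t,x)+\nu([t,+\infty[)$ belongs to $\mathcal S$. So $\mathcal S$ is empty or infinite. If $u=V$, then $\nu_{\tilde u}\le\nu$, and $\dH(E_{\tilde u}(t),E_V(t))=\nu([t,+\infty[)$ whenever $V(t,\cdot)$ is bounded below.
\item Let $\Omega=\R$ and $H=-kxp$, with a constant $k\ge0$. There is $u\in\mathcal S$ with $\nu_u=\nu$ and $\dH(E_u(t),E_V(t))=W_\nu(t)$ for all $t$.
\item Let $\Omega=[-1,1]$ and $H=|p|$, so that \textnormal{\textbf{H.1-2}} and \textnormal{\textbf{C.1-3}} hold with $\lambda=0$. There are $u_K\in\mathcal S$, $K\ge0$, with $\dH(E_{u_K}(0),E_V(0))\ge K$, all having the same singular variation, which is supported in $[1,2]$ and has mass at most $2$.
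\end{enumerate}
\end{proposition}

\begin{remark}\
\begin{enumerate}[label=(\alph*)]
\item The hypotheses of \cite[Theorem 4.7]{MP} imply \textbf{H.1-2} and \textbf{C.1-2}. So do those of \cite{B22} when $\bdr\Omega\neq\emptyset$, if its condition H.2-(c) is read as an upper bound for $L$ on its domain. Indeed, its Lipschitz constant need only be multiplied by $\sqrt2$, and the bounds on $|v|$ and $-L$ follow from \textbf{C.1} and \eqref{lip} below. Finiteness of $V$ is assumed in \cite[Theorem 3.3]{B22}.
\item For measures supported in a fixed compact interval, $\Theta_\nu(t)$ is a finite sum and tends to $0$ with the mass of $\nu$. We do not claim that $\Theta_\nu$, or the value of $\gamma$, is optimal.
\item Absolutely continuous measures account for perturbations of $H$. Suppose that $\tilde H$ satisfies \textbf{H.1-2} and $|\tilde H-H|\le\eps(t)\sqrt{1+|p|^2}$, with $\eps$ locally integrable. A weak epigraphical solution $u$ for $\tilde H$, with all $d_u(\cdot,X)$ locally absolutely continuous, is then a $\nu$-supersolution and a $\nu$-subsolution for $H$, with $\nu=\eps\mu$. Stability of solutions is studied in \cite{MP} for forward viable and backward invariant constraints.
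\end{enumerate}
\end{remark}

\section{Proofs}

We assume \textbf{H.1-2} throughout and put $\kappa=\sup_t\int_t^{t+1}k$. The function $\mathcal H(t,x,\cdot)$ is $c(t)(1+|x|)$-Lipschitz. By homogeneity and continuity,
\begin{equation}\label{lip}
\begin{gathered}
|\mathcal H(t,x,Q)-\mathcal H(t,y,Q)|\le k(t)|Q||x-y|,\\
\dH\big(\epi L(t,x,\cdot),\epi L(t,y,\cdot)\big)\le k(t)|x-y|.
\end{gathered}
\end{equation}
The second inequality follows from the first because the support function of $\epi L(t,x,\cdot)$ at $(p,-q)$ equals $\mathcal H(t,x,(p,q))$ for $q\ge0$, and $+\infty$ for $q<0$.

We use measurable selections \cite[Chapter 8]{AF} without further comment. We also use the classical compactness theorem for convex differential inclusions \cite[Chapter 2]{Vi}, in the following form. On a compact interval, a sequence of trajectories $\xi_i$ that is bounded at one time has a subsequence converging uniformly to a trajectory $\xi$, and along it $\int_I\ell_\xi\le\liminf\int_I\ell_{\xi_i}$ for every subinterval $I$.

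An \emph{arc} is a locally absolutely continuous curve $X=(\xi,z)$, where $\xi$ is a trajectory and $z'=-\ell_\xi$. For $P\in\R^n\times\,]-\infty,0]$, every arc satisfies
\begin{equation}\label{arc}
|X'(s)|\le c(s)(1+|\xi(s)|),\qquad \ps{P}{X'(s)}\ge-\mathcal H(s,\xi(s),-P)\quad\text{a.e.}
\end{equation}

\subsection{Viability and Invariance up to a Measure}

We begin with a form of Filippov's theorem.

\begin{lemma}\label{fil}
Let $y:[a,b]\to\R^n$ be bounded and measurable, and let $v(s)\in F(s,y(s))$ be measurable. Through any point of $[a,b]\times\R^n$ there passes a trajectory $\xi$ on $[a,b]$ such that
\[
\big|\big(\xi'-v,\ (\ell_\xi-L(\cdot,y,v))^+\big)\big|\le k|\xi-y|\quad\text{a.e.}
\]
\end{lemma}

\begin{proof}
Let $(f,l)(s,x)$ be the projection of $(v(s),L(s,y(s),v(s)))$ onto the closed convex set $\epi L(s,x,\cdot)$. It is measurable in $s$ and, by \eqref{lip}, continuous in $x$. Also $|f(s,x)|\le c(s)(1+|x|)$. Take a Carath\'eodory solution of $\xi'=f(s,\xi)$ through the given point. Since $\ell_\xi(s)\le l(s,\xi(s))$, the claim follows from \eqref{lip}.
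\end{proof}

The next lemma is a variant of the results in \cite{FPR} on derivatives of trajectories.

\begin{lemma}\label{leb}
There is a set $\mathcal T\subset\,]0,+\infty[$ of full measure such that the following holds for all $t\in\mathcal T$, $X_0=(x,z)\in\R^{n+1}$, and $P\in\R^n\times\,]-\infty,0]$.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item Every arc with $X(t)=X_0$, defined on one or both sides of $t$, satisfies $|X(s)-X_0|=O(|s-t|)$ and
\[
\liminf_{s\to t}\frac{\ps{P}{X(s)-X_0}}{s-t}\ge-\mathcal H(t,x,-P).
\]
\item For some such arc, defined on both sides of $t$, the quotient converges to $-\mathcal H(t,x,-P)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $R\in\mathbb N$, the map $s\mapsto\mathcal H(s,\cdot,\cdot)$ is locally Bochner integrable with values in the continuous functions on $\{|x|\le R,\ |(p,q)|\le R,\ q\ge0\}$. Let $\mathcal T$ consist of the common Lebesgue points of these maps and of $c$ and $k$ at which \textbf{H.2} holds. Averaging \eqref{arc} between $t$ and $s$ gives (i). For (ii), apply Lemma \ref{fil} with $y\equiv x$ and with $v(s)$ attaining the maximum that defines $\mathcal H(s,x,-P)$. The resulting arc satisfies
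\[
\ps{P}{X'(s)}\le-\mathcal H(s,x,-P)+|P|k(s)|\xi(s)-x|,
\]
and we average again.
\end{proof}

\begin{lemma}\label{gron}
Let $\psi:[a,b]\to\R$ satisfy, for some integrable $g$,
\[
\psi(s_2)-\psi(s_1)\le\int_{s_1}^{s_2}g+\nu^\perp([s_1,s_2[)\quad\text{for all }a\le s_1<s_2\le b.
\]
Then $\psi$ has bounded variation, and the inequality holds with $\psi'$ in place of $g$. If moreover $\psi'\le k\psi+\dot\nu$ a.e., then
\[
\psi(s)\le e^{\int_a^sk}\psi(a)+\int_{[a,s[}e^{\int_\tau^sk}\,d\nu(\tau)\quad\text{for all }s\in[a,b].
\]
\end{lemma}

\begin{proof}
The function $f(s)=\int_a^sg+\nu^\perp([a,s[)-\psi(s)$ is non-decreasing, and $f'=g-\psi'$ a.e. The first claim follows from $\int_{s_1}^{s_2}f'\le f(s_2)-f(s_1)$. Under the additional assumption we get $\psi(s)\le\psi(a)+\int_a^sk\psi+\nu([a,s[)$. By Fubini's theorem, the asserted bound satisfies this relation with equality. Gronwall's lemma, applied to the difference, concludes the proof.
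\end{proof}

\begin{lemma}\label{normal}
Let $u$ be admissible, let $X(\cdot)$ be a curve defined near $t>0$, and let $\psi$ be differentiable at $t$. Suppose that $\psi(s)\le d_u(s,X(s))$ near $t$ and $\psi(t)=d_u(t,X(t))>0$. Let $Y=(y,\zeta)\in E_u(t)$ be nearest to $X(t)$, and put $P=(X(t)-Y)/\psi(t)$. If
\[
|X(s)-X(t)|=O(|s-t|),\qquad\ps{P}{X(s)-X(t)}\le\alpha(s-t)+o(|s-t|)
\]
for some $\alpha\in\R$, then $(\psi'(t)-\alpha,P)\in\mathscr T_{\epi u}(t,y,u(t,y))^-$.
\end{lemma}

\begin{proof}
For $(s,Y')\in\epi u$ near $(t,Y)$,
\[
\psi(s)\le|X(s)-Y'|\le\psi(t)+\alpha(s-t)-\ps{P}{Y'-Y}+o(|s-t|+|Y'-Y|).
\]
Hence $(\psi'(t)-\alpha,P)\in\mathscr T_{\epi u}(t,Y)^-$. Since $\epi u$ is stable under upward translations, $\mathscr T_{\epi u}(t,y,u(t,y))\subset\mathscr T_{\epi u}(t,Y)$.
\end{proof}

Stability under upward translations also shows that the last coordinate of any such $P$ is non-positive. The next result takes the place of the viability theorem of \cite{B22}.

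\begin{proposition}\label{viab}
Let $0\le a<b$.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item If $u$ is a $\nu$-supersolution and $Y_0\in E_u(a)$, there is an arc $X$ on $[a,b]$ with $X(a)=Y_0$ and
\[
d_u(b,X(b))\le e^{\int_a^bk}\,\nu([a,b[).
\]
\item Let $u$ be a $\nu$-subsolution, and let $X=(\xi,z)$ be an arc on $[a,b]$ with $X(b)\in E_u(b)$. Put $\beta(s)=\int_{]s,b]}e^{\int_s^\tau k}\,d\nu(\tau)$. If $\dist(\xi(s),\Omega^c)\ge\beta(s)+\eps$ on $[a,b]$ for some $\eps>0$, then $d_u(s,X(s))\le\beta(s)$ on $[a,b]$.
\end{enumerate}
\end{proposition}

\begin{proof}
\textsc{Step 1 (The equation makes $g_X$ independent of $X$).} Let $u$ be a $\nu$-supersolution and let $U\subset\R^{n+1}$ be an open ball. By Definition \ref{def}-(b), $d_u$ is bounded on $[a,b]\times U$. So the corresponding nearest points lie in some ball $B(0,R)$. Take $X\in U$ in the dense set, and put $\psi=d_u(\cdot,X)$. By Lemma \ref{gron}, $\psi$ is differentiable a.e. At interior points of differentiability where $\psi=0$, we have $\psi'=0$. At almost all the others, Lemma \ref{normal} for a constant curve and Definition \ref{def}-(a) give
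\[
\psi'\le g:=(1+R)c+\dot\nu.
\]
By Lemma \ref{gron}, the inequality in Definition \ref{def}-(b) holds on subintervals of $[a,b]$ with this $g$ in place of $g_X$. By density it then holds for all $X\in U$.

\textsc{Step 2 (Proof of (i)).} Let $\Psi(s)$ be the minimum of $d_u(s,X(s))$ over all arcs with $X(a)=Y_0$. It is attained, by compactness and because $d_u$ is non-increasing in $z$. All these arcs stay in a fixed ball. Prolonging an arc that is optimal at $s_1$ up to $s_2$, and using \eqref{arc} and Step 1, we see that $\Psi$ satisfies the first assumption of Lemma \ref{gron}.

Let $t\in\mathcal T\cap\,]a,b[$ be a time at which $\Psi$ is differentiable and Definition \ref{def}-(a) holds. If $\Psi(t)=0$, then $\Psi'(t)=0$. Otherwise take an arc $X$ on $[a,t]$ that is optimal at $t$. Write $X(t)=(x,z)$, and let $Y$ and $P$ be as in Lemma \ref{normal}. Prolong $X$ beyond $t$ by the arc of Lemma \ref{leb}-(ii). Using Lemma \ref{leb}-(i) for $s<t$, we have on both sides of $t$
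\[
\ps{P}{X(s)-X(t)}\le-\mathcal H(t,x,-P)(s-t)+o(|s-t|).
\]
Lemma \ref{normal}, Definition \ref{def}-(a), and \eqref{lip} now give
\[
\Psi'(t)\le\mathcal H(t,y,-P)-\mathcal H(t,x,-P)+\dot\nu(t)\le k(t)\Psi(t)+\dot\nu(t).
\]
Since $\Psi(a)=0$, Lemma \ref{gron} yields (i).

\textsc{Step 3 (Proof of (ii)).} Put $\psi(s)=d_u(s,X(s))$, and let $\tau$ be the infimum of those $s\in[a,b]$ for which $\psi\le\beta$ on $[s,b]$. As $\psi$ is lower semicontinuous and $\beta$ is non-increasing, $\psi(\tau)\le\beta(\tau)$. Suppose that $\tau>a$. By Definition \ref{def}-(b$'$) and density,
\[
\limsup_{s\uparrow\tau,\ Z\to X(\tau)}d_u(s,Z)\le\psi(\tau)+\nu(\{\tau\})\le\beta(\tau-)<\dist(\xi(\tau),\Omega^c).
\]
So there are $\tau'\in[a,\tau[$ and an open ball $U\supset X([\tau',\tau])$ such that, for $(s,Z)\in[\tau',\tau]\times U$, the points of $E_u(s)$ nearest to $Z$ lie in a fixed bounded subset of $\inte\Omega\times\R$. Definition \ref{def}-(a$'$) applies at these points. Hence Step 1, with time reversed, shows that (b$'$) holds on $[\tau',\tau]$ for all $Z\in U$ with a single integrable function. By \eqref{arc}, Lemma \ref{gron} with time reversed applies to $\psi$ on $[\tau',\tau]$.

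At a.e. $s\in[\tau',\tau]$ with $\psi(s)>0$, Lemma \ref{normal} with $\alpha=\ps{P}{X'(s)}$ gives, together with (a$'$), \eqref{arc}, and \eqref{lip},
\[
\psi'(s)\ge\ps{P}{X'(s)}+\mathcal H(s,y,-P)-\dot\nu(s)\ge-k(s)\psi(s)-\dot\nu(s).
\]
Where $\psi=0$ we have $\psi'=0$ a.e. Therefore, on $[\tau',\tau]$,
\[
\psi(s)\le e^{\int_s^\tau k}\beta(\tau)+\int_{]s,\tau]}e^{\int_s^{s'}k}\,d\nu(s')=\beta(s).
\]
This contradicts the definition of $\tau$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

A \emph{$\delta$-chain} on $[a,b]$ is a right-continuous path $\hat\xi$ made of finitely many trajectories, such that $\dist(\hat\xi,\Omega)\le\delta$ and the lengths of its jumps in $]a,b]$ add up to at most $\delta$. A trajectory $\xi$ \emph{follows $\hat\xi$ within $\rho$} if $|\xi-\hat\xi|\le\rho$ on $[a,b]$ and, for some $A\subset[a,b]$ with $\mu(A)\le\rho$,
\[
\int_a^b(\ell_\xi-\ell_{\hat\xi})^+\le\rho+\int_A\lambda(s)(2+|\hat\xi(s)|)\,ds.
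\]
The following result is proved in the Appendix.

\begin{proposition}[Neighboring Trajectories with a Margin]\label{nft}
Assume \textnormal{\textbf{C.1-2}}. There are $C_0\ge2$ and $\delta_0\in\,]0,\min\{1,\eta\}]$, depending only on $\eta,r,M,k,\sigma$, with the following property. Let $0<b-a\le1$, $0<\delta\le\delta_0$, and $0\le m\le\delta$. Let $\hat\xi$ be a $\delta$-chain on $[a,b]$, and let $x$ satisfy $B(x,m)\subset\Omega$ and $|x-\hat\xi(b)|\le\delta$. Then some trajectory $\xi$ with $\xi(b)=x$ follows $\hat\xi$ within $C_0\delta$ and satisfies
\[
B(\xi(s),m)\subset\Omega,\qquad\xi(s)\in\inte\Omega\qquad\text{for all }s\in[a,b[.
\]
If \textnormal{\textbf{C.3}} holds and $b-a=1$, one can also achieve $B(\xi(a),\delta)\subset\Omega$.
\end{proposition}

Take $\gamma=\max\{\kappa,\log C_0\}$ and $\delta_*=\delta_0/(2C_0e^\kappa)$. Fix $t$ and $x$. For small $\eps>0$ and $j\ge0$ put
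\[
I_j=[t+j,t+j+1],\qquad m_j=e^\kappa\Lambda_\nu(t+j)+\eps e^{-\gamma j}.
\]
Since $\Lambda_\nu(s+1)\le e^{-\gamma}\Lambda_\nu(s)$, we have
\begin{equation}\label{mj}
C_0m_{j+1}\le m_j,\qquad C_0m_0\le\delta_0,\qquad\sum_{j\ge0}m_j\le2m_0\le1.
\end{equation}
Each $\omega_{t,j}$ is non-decreasing and subadditive, and tends to $0$ at $0$. So, for every fixed $J$,
\begin{equation}\label{R}
\sum_{j=0}^J\big(C_0^2m_j+(4+2|x|)\,\omega_{t,j}(C_0^2m_j)\big)\le\mathcal R+o(1)\quad\text{as }\eps\to0.
\end{equation}
Here $\mathcal R=C_1(\Lambda_\nu(t)+(1+|x|)\Theta_\nu(t))$, and $C_1$ depends only on $C_0$ and $\kappa$. We prove the theorem with $C=4C_1$, in three parts.

\medskip
\textbf{(A)}: \emph{Proof of (i).} Let $(x,z)\in E_u(t)$ and $J\ge1$. Take a partition $t=s_0<\dots<s_N=t+J$ whose nodes include $t+1,\dots,t+J-1$. Starting from $\hat X(t)=(x,z)$, follow on $[s_i,s_{i+1}[$ the arc given by Proposition \ref{viab}-(i), and at $s_{i+1}$ jump to a nearest point of $E_u(s_{i+1})$. This defines a path $\hat X=(\hat\xi,\hat z)$ with
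\begin{equation}\label{jumps}
\hat X(s_i)\in E_u(s_i),\qquad|\hat X(s_{i+1})-\hat X(s_{i+1}-)|\le e^{\int_{s_i}^{s_{i+1}}k}\,\nu([s_i,s_{i+1}[).
\end{equation}
The jumps in $]t+j,t+j+1]$ add up to at most $m_j$. By \eqref{mj} and Gronwall's lemma, $1+|\hat\xi(s)|\le(2+|x|)e^{\int_t^sc}$, whatever the partition. Since $\hat\xi(s_i)\in\Omega$, a fine enough partition gives $\dist(\hat\xi,\Omega)\le m_J$. Then $\hat\xi$ is an $m_j$-chain on $I_j$ for each $j<J$. Moreover $\hat z(t+j)\ge-\|u\|_{t+j}$, so that
\[
\int_t^{t+j}\ell_{\hat\xi}\le z+\|u\|_{t+j}+\sum_{i<J}m_i\qquad(1\le j\le J).
\]

Put $\xi(t+J)=\hat\xi(t+J)$, and apply Proposition \ref{nft} on $I_{J-1},\dots,I_0$ in turn, with $m=0$ and $\delta=m_j$ on $I_j$. This is allowed because the deviation inherited from $I_{j+1}$ is at most $C_0m_{j+1}\le m_j$. By \eqref{R}, for $\eps$ small enough we obtain a feasible trajectory $\xi_J$ on $[t,t+J]$ such that
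\[
|\xi_J(t)-x|\le\mathcal R+\frac1J,\qquad\int_t^{t+j}\ell_{\xi_J}\le z+\|u\|_{t+j}+2\mathcal R+\frac1J\quad(1\le j\le J).
\]
A subsequence of $(\xi_J)$ converges locally uniformly to a feasible trajectory $\xi$ on $[t,+\infty[$. It satisfies these inequalities for all $j$, without the terms $1/J$. Letting $j\to\infty$ and using \eqref{van}, we find $(\xi(t),z+2\mathcal R)\in E_V(t)$. This point is within $3\mathcal R$ of $(x,z)$.

\medskip
\textbf{(B)}: \emph{Proof of (ii).} Let $(x,z)\in E_V(t)$ and $\eps'>0$. Choose a feasible trajectory $\bar\xi$ from $(t,x)$ with $\liminf_{T\to\infty}\int_t^T\ell_{\bar\xi}<z+\eps'$. Then choose $T>t$ such that
\[
\int_t^T\ell_{\bar\xi}\le z+\eps',\qquad\|u\|_T\le\eps',\qquad\dom V(T,\cdot)\subset\dom u(T,\cdot).
\]
Fix an integer $J\ge T-t$, and put $m_{-1}=C_0m_0$.

Assume first \textbf{C.3}. Put $\xi(t+J+1)=\bar\xi(t+J+1)$. Apply Proposition \ref{nft} to $\bar\xi$, including its last assertion, on $I_J,\dots,I_0$ in turn. On $I_j$ we take $\delta=m_{j-1}$, with $m=0$ if $j=J$ and $m=m_j$ if $j<J$. For $j<J$, the step on $I_{j+1}$ provides
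\[
B(\xi(t+j+1),m_j)\subset\Omega,\qquad|(\xi-\bar\xi)(t+j+1)|\le C_0m_j\le m_{j-1},
\]
which is what the step on $I_j$ requires. Thus each margin is prepared one interval before it is used. By \eqref{R},
\begin{equation}\label{B}
|\xi(t)-x|\le\mathcal R+o(1),\qquad\int_t^T(\ell_\xi-\ell_{\bar\xi})^+\le2\mathcal R+o(1).
\end{equation}
Here the exceptional set in $I_j$ is accounted for by $\omega_{t,j-1}$ if $j\ge1$, and by $\omega_{t,0}$ if $j=0$.

Since $\xi$ can be continued by $\bar\xi$, we have $V(T,\xi(T))<+\infty$, and hence $u(T,\xi(T))\le\eps'$. So the arc $X(s)=(\xi(s),\eps'+\int_s^T\ell_\xi)$ satisfies $X(T)\in E_u(T)$. Let $\beta$ be as in Proposition \ref{viab}-(ii) on $[t,T]$. As $\int_s^\tau k\le\kappa(\tau-s+1)$, for $j<J$ and $s\in I_j\cap[t,T]$ we get
\[
\beta(s)+\eps e^{-\gamma J}\le e^\kappa\Lambda_\nu(t+j)+\eps e^{-\gamma j}=m_j\le\dist(\xi(s),\Omega^c).
\]
That proposition gives $d_u(t,X(t))\le\beta(t)\le\mathcal R$. Since $d_u(t,\cdot)$ is $1$-Lipschitz and non-increasing in $z$, \eqref{B} yields
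\[
d_u(t,(x,z))\le4\mathcal R+2\eps'+o(1).
\]
Let $\eps\to0$ and then $\eps'\to0$. As $E_u(t)$ is closed, (ii) follows.

If $\nu=0$ and \textbf{C.3} is not assumed, repeat the construction with $m=0$ at every step and without the last assertion of Proposition \ref{nft}. Then $\xi([t,T])$ is a compact subset of $\inte\Omega$ and $\beta=0$, so Proposition \ref{viab}-(ii) still applies.

\medskip
\textbf{(C)}: \emph{The case $\Omega=\R^n$.} For (ii), argue as in \textbf{(B)} with $\xi=\bar\xi$, noting that $\beta(t)\le W_\nu(t)$.

For (i), construct $\hat X$ as in \eqref{jumps}, on a partition with $\int_{s_i}^{s_{i+1}}k\le1/J$. Apply Lemma \ref{fil} with $y=\hat\xi$, $v=\hat\xi'$, and $\xi(t+J)=\hat\xi(t+J)$. Define $\zeta$ by $\zeta'=-\max\{\ell_\xi,\ell_{\hat\xi}\}$ and $\zeta(t+J)=\hat z(t+J)$. Then $Z=(\xi,\zeta)$ satisfies $|Z'-\hat X'|\le k|Z-\hat X|$ a.e. By Gronwall's lemma and \eqref{jumps},
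\[
|Z(s_i)-\hat X(s_i)|\le e^{2/J}W_\nu(s_i)\quad\text{for all }i.
\]
In particular $|Z(t)-(x,z)|\le e^{2/J}W_\nu(t)$, and for $j\le J$
\[
\int_t^{t+j}\ell_\xi\le\zeta(t)-\zeta(t+j)\le\zeta(t)+\|u\|_{t+j}+e^{2/J}W_\nu(t+j).
\]
Since $W_\nu(t)$ is finite, $W_\nu(t+j)\to0$. Let $J\to\infty$ along a subsequence and then $j\to\infty$, as in \textbf{(A)}. The limit of the points $Z(t)$ lies in $E_V(t)$ and is within $W_\nu(t)$ of $(x,z)$. \qed

\subsection{Proofs of the Corollaries and of Proposition \ref{sharp}}

\begin{proof}[Proof of Corollary \ref{uniq}]
If $d_u(\cdot,X)$ is locally absolutely continuous for $X$ in a dense set, then $u$ is a $0$-supersolution and a $0$-subsolution. Theorem \ref{main} gives $E_u(t)=E_V(t)$ for all $t$, that is, $u=V$. It remains to show that, if $V\not\equiv+\infty$ and $\|V\|_T\to0$, then $V$ is a weak epigraphical solution and every $d_V(\cdot,X)$ is locally absolutely continuous.

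Let $\xi$ be feasible on $[t,+\infty[$ with $\liminf_{T\to\infty}\int_t^T\ell_\xi\le z<+\infty$. Then $\xi(T)\in\dom V(T,\cdot)$, and so $\int_t^T\ell_\xi\le z+\|V\|_T$ for all $T\ge t$. With \textbf{H.2}, this shows that $V>-\infty$. These bounds also pass to locally uniform limits of trajectories whose initial data and levels $z$ converge. Hence, by compactness, $V$ is lower semicontinuous and the infimum defining it is attained when finite.

Every $(b,x)\in\,]0,+\infty[\times\Omega$ is the endpoint of a feasible trajectory on $[0,b]$. Indeed, by \eqref{near} in the Appendix, any trajectory ending in $\Omega$ is a $\delta_0$-chain on an interval of fixed length, so Proposition \ref{nft} can be applied repeatedly. Using such a trajectory in the past and an optimal one in the future, we see that through each point of $\epi V$ there passes an arc on $\half$ whose graph stays in $\epi V$. Thus $V$ is admissible and $d_V$ is locally bounded. Moving nearest points along these arcs, we get constants $C_{T,R}$ such that
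\[
|d_V(b,X)-d_V(a,X)|\le C_{T,R}\int_a^bc\qquad(0\le a<b\le T,\ |X|\le R).
\]

Finally, let $t\in\mathcal T$ and $(p_0,P)\in\mathscr T_{\epi V}(t,x,V(t,x))^-$. Every arc through this point satisfies
\[
p_0(s-t)+\ps{P}{X(s)-X(t)}\le o(|s-t|)
\]
at the times $s$ when $X(s)\in E_V(s)$. Taking an optimal arc and $s>t$, Lemma \ref{leb}-(i) gives $p_0\le\mathcal H(t,x,-P)$. If $x\in\inte\Omega$, the arc of Lemma \ref{leb}-(ii) is feasible near $t$, so $X(s)\in E_V(s)$ for $s<t$ close to $t$. This gives the opposite inequality.
\end{proof}

\begin{proof}[Proof of Corollary \ref{bv}]
Let $t\in\mathcal T$ be a time at which \textbf{C.2} holds, and let $y\in\bdr\Omega$. Take a feasible trajectory $\xi$ from $(t,y)$, and a limit point $v$ of $(\xi(s)-y)/(s-t)$ as $s\downarrow t$. Lemma \ref{leb}-(i) with $P=(p,0)$ and the separation theorem give $v\in F(t,y)$. With the notation of the Appendix, suppose that $\pi_y(v)>0$. Then Lemma \ref{cone}, with $x=\xi(s)$ for a suitable $s$ and $x'=y$, would give $y\in\inte\Omega$. Hence $v\in\Gamma_\Omega(y;\eta)$, and \textbf{C.2} provides the vector required in \textbf{C.3}.

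Let $u\in\Epi$. By the definition of $\mathrm{var}_u$ and the continuity of $d_u(\cdot,X)$,
\[
|d_u(b,X)-d_u(a,X)|\le\mathrm{var}_u(]a,b[)\quad\text{for all $X$ and }a<b.
\]
So (b) and (b$'$) of Definition \ref{def} hold with $\nu=\nu_u$ and with $g_X$ equal to the density $g$ of $\mathrm{var}_u$. Theorem \ref{main} now gives \eqref{intro} under the stated conditions, and it gives $u=V$ if $\nu_u=0$. Conversely, let $u=V$. By the preceding proof each $d_u(\cdot,X)$ is locally absolutely continuous, and its derivative is bounded in absolute value by $g$ a.e. Taking the supremum over $X$, we get $\dH(E_u(a),E_u(b))\le\int_a^bg$. Hence $\nu_u=0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{sharp}]
(i) Put $\phi(t)=\nu([t,+\infty[)$. The homeomorphism $(t,x,z)\mapsto(t,x,z+\phi(t))$ maps $\epi u$ onto $\epi\tilde u$. For a.e. $t$ we have $\phi'(t)=0$. At such times this map and its inverse have the identity as differential, so the contingent cones at corresponding points agree. Also $\mathrm{var}_{\tilde u}\le\mathrm{var}_u+\nu$. Thus $\tilde u\in\mathcal S$. If $u=V$, then $\nu_u=0$ by Corollary \ref{uniq} and the argument just given, so $\nu_{\tilde u}\le\nu$. The distance of the epigraphs is at most $\phi(t)$, and it is at least the difference of the infima of $\tilde u(t,\cdot)$ and $V(t,\cdot)$ when these are finite.

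In (ii) and (iii), $L=0$ on its domain and $V=0$. Let $\rho\ge0$ be continuous and of bounded variation, with compact support, and with $\rho\le1$ in case (iii). Put $u_\rho(t,x)=0$ if $|x|\ge\rho(t)$, and $u_\rho(t,x)=+\infty$ otherwise. Then $\dH(E_{u_\rho}(t),E_{u_\rho}(s))=|\rho(t)-\rho(s)|$, so $u_\rho\in\Epi$. Let $\rho$ be differentiable at $t>0$, and let $x\in\inte\Omega\cap\dom u_\rho(t,\cdot)$. If $x=\pm\rho(t)\neq0$, the normals to the epigraph at $(t,x,0)$ are $(\theta\rho'(t),\mp\theta,q)$, with $\theta\ge0\ge q$. At any other such $x$ they are $(0,0,q)$. This includes $x=\rho(t)=0$, where $\rho'(t)=0$. So the equation in $\inte\Omega$ reduces to
\begin{equation}\label{hole}
\rho'(t)=H(t,\pm\rho(t),\pm1)\quad\text{for a.e. $t$ with }0<\rho(t)\in\inte\Omega.
\end{equation}

(ii) Take $\rho=W_\nu$. Then $d\rho=-k\rho\,dt-d\nu$. So \eqref{hole} holds and $\nu_{u_\rho}=\nu$. Clearly $\dH(E_{u_\rho}(t),E_V(t))=\rho(t)$.

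(iii) The assumptions hold with $\eta=1/2$, $r=1$, $M=2$. Let $\phi$ be a Cantor function decreasing from $1$ to $0$ on $[1,2]$. Put $\rho=1$ on $[0,1]$, $\rho=0$ on $[2,+\infty[$, and
\[
\rho(t)=\min\{1,(2\phi(t)+t-2)^+\}\quad\text{on }[1,2].
\]
Let $u_K(t,x)=u_\rho(t,x)+K(1-t)^+$. For $t\le1$ the domain of $u_K(t,\cdot)$ is $\{-1,1\}$, and for $t>1$ condition \eqref{hole} holds. So the equation is satisfied in $\inte\Omega$. At boundary points the vector $(1,0,0)$ is tangent to the epigraph, because $u_K(\cdot,\pm1)$ is non-increasing. Every normal $(p_0,p,q)$ there has $p_0\le0$, whence $-p_0+|p|\ge0$. Thus $u_K\in\mathcal S$. Its singular variation is that of $\rho$, which has mass at most $2$. Finally, $u_K(0,\cdot)\ge K$.
\end{proof}

\section*{Appendix}
\setcounter{theorem}{0}
\renewcommand{\thetheorem}{A.\arabic{theorem}}

Here we prove Proposition \ref{nft}. Step 1 adapts the construction of \cite{FM,FM2} (see also \cite{B22,BF2}) so that it preserves a margin, and Step 3 creates one.

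Put $\sigma_1=\sigma+\eta k\in\mathcal L_{loc}$. By \textbf{C.1} and \eqref{lip}, for a.e. $s$,
\begin{equation}\label{near}
|v|\le\sigma_1(s),\quad L(s,y,v)\ge-\sigma_1(s)\quad\text{if }\dist(y,\bdr\Omega)\le\eta,\ v\in F(s,y).
\end{equation}
Let $\dist(y,\bdr\Omega)<\eta/2$. Denote by $N_y$ the closure of the set of vectors $(x-x')/|x-x'|$, where $x\notin\Omega$ and $x'\in B(y,\eta/2)$ is a point of $\Omega$ nearest to $x$. The set $N_y$ is non-empty and compact, and it consists of limiting normals. Hence $N_y\subset N_\Omega(y';\eta)$ whenever $|y'-y|\le\eta/2$. The function
\[
\pi_y(v)=\min_{\nn\in N_y}\ps{v}{\nn}
\]
is concave, positively homogeneous, and $1$-Lipschitz.

\begin{lemma}\label{cone}
Let $x,x'\in B(y,\eta/16)$, and let $m,h\ge0$ satisfy $m+h\le\eta/16$ and $\pi_y(x-x')\ge h$. If $B(x,m)\subset\Omega$, then $B(x',m+h)\subset\Omega$.
\end{lemma}

\begin{proof}
Write a point of $B(x',m+h)$ as $x_1=x'+e+e'$, with $|e|\le m$ and $|e'|\le h$, and put $x_0=x+e\in\Omega$. Then $x_0,x_1\in B(y,\eta/8)$ and $\pi_y(x_0-x_1)\ge0$. Consider $g(\theta)=\dist(x_0+\theta(x_1-x_0),\Omega)$ on $[0,1]$. The nearest points involved lie in $B(y,\eta/2)$. So, wherever $g>0$, its upper right derivative is at most $\ps{x_1-x_0}{\nn}\le0$ for some $\nn\in N_y$. As $g(0)=0$, we get $g(1)=0$.
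\end{proof}

\begin{proof}[Proof of Proposition \ref{nft}]
Below, $C$ denotes constants depending only on $\eta,r,M,k,\sigma$, and $\delta_0$ is decreased finitely many times. Choose $\Delta\in\,]0,1]$ so that, on every interval $I$ of length at most $\Delta$,
\[
\int_I\sigma_1\le\frac{\eta}{32},\qquad Me^\kappa\int_Ik\le\frac r2.
\]

\textsc{Step 1 (The first assertion when $b-a\le\Delta$).} Lemma \ref{fil}, with $y=\hat\xi$ and $v=\hat\xi'$, and Gronwall's lemma give a trajectory $\zeta$ with $\zeta(b)=x$ and
\[
|\zeta-\hat\xi|\le2e^\kappa\delta,\qquad\int_a^b(\ell_\zeta-\ell_{\hat\xi})^+\le2\kappa e^\kappa\delta.
\]
So $\dist(\zeta,\Omega)\le\rho:=(2e^\kappa+1)\delta$. If $\dist(x,\bdr\Omega)\ge\eta/2$, then by \eqref{near} $\zeta$ stays at distance more than $\eta/4$ from $\bdr\Omega$, and we take $\xi=\zeta$.

Otherwise $\zeta$ stays in $B(x,\eta/32)$. Put $\pi=\pi_x$ and $A_0=\{s\mid\pi(\zeta'(s))\le0\}$. For a.e. $s\in A_0$, \textbf{C.2} provides $w(s)\in F(s,\zeta(s))$, measurable in $s$, such that
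\[
|w-\zeta'|\le M,\qquad\pi(w)\ge r,\qquad\pi(w-\zeta')\ge r,
\]
and \eqref{lambda} holds with $y=\zeta(s)$ and $v=\zeta'(s)$. Let $\tau$ be the least $s\in[a,b]$ with $\mu(A_0\cap[s,b])\le4\rho/r$. Put $A=A_0\cap[\tau,b]$ and $\alpha(s)=\mu(A\cap[s,b])$. Let $v=w$ on $A$ and $v=\zeta'$ elsewhere. Apply Lemma \ref{fil} with this $v$, with $y=\zeta$, and with $\xi(b)=x$. Then $|\xi(s)-\zeta(s)|\le M\alpha(s)+\int_s^bk|\xi-\zeta|$, whence
\[
|\xi(s)-\zeta(s)|\le Me^\kappa\alpha(s)\le C\delta,\qquad\int_s^b|\xi'-v|\le\frac r2\alpha(s).
\]
Moreover $(\ell_\xi-\ell_\zeta)^+\le k|\xi-\zeta|+(M+\lambda(1+|\zeta|))\mathbf 1_A$. So $\xi$ follows $\hat\xi$ within $C\delta$.

It remains to check the constraint. For $\tau\le s<b$,
\[
\pi(x-\xi(s))\ge\int_s^b\pi(v)-\frac r2\alpha(s)\ge\frac r2\alpha(s)+\int_{[s,b]\setminus A_0}\pi(\zeta')>0.
\]
By Lemma \ref{cone}, $B(\xi(s),m+h)\subset\Omega$ for some $h>0$. For $a\le s<\tau$ we have $\alpha(s)=4\rho/r$, and so
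\[
\pi(\zeta(s)-\xi(s))\ge\int_A\pi(w-\zeta')-\frac r2\alpha(s)\ge2\rho.
\]
If $x''\in\Omega$ is nearest to $\zeta(s)$, then $\pi(x''-\xi(s))\ge\rho$. Lemma \ref{cone} gives $B(\xi(s),\rho)\subset\Omega$, and $\rho>m$.

\textsc{Step 2 (The first assertion when $b-a\le1$).} Divide $[a,b]$ into at most $\lceil1/\Delta\rceil$ intervals of length at most $\Delta$. Apply Step 1 to them from right to left, keeping $m$ fixed and multiplying $\delta$ by a constant at each stage.

\textsc{Step 3 (Creation of the margin).} Assume \textbf{C.3} and $b-a=1$. Let $K>0$ bound the integrals of $\sigma_1+k$ over intervals of length $1$. Let $b'$ minimize $s\mapsto\int_a^s(\sigma_1+k)-2K(s-a)$ on $[a,b]$. The minimum is at most $-K$. Hence $b'\ge a+1/2$, and
\begin{equation}\label{sun}
\int_s^{b'}(\sigma_1+k)\le2K(b'-s)\quad\text{for all }s\in[a,b'].
\end{equation}
Construct $\xi$ on $[b',b]$ by Step 2, and put $x'=\xi(b')$. Then $B(x',m)\subset\Omega$ and $|x'-\hat\xi(b')|\le C\delta$. If $B(x',\delta)\subset\Omega$, put $a'=b'$.

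Otherwise there is $y\in\bdr\Omega$ with $|x'-y|\le\delta$. Put $a'=b'-2\delta/r>a$. By \textbf{C.3} there is a measurable $w(s)\in F(s,y)$ with $\pi_y(w)\ge r$. Extend $\xi$ to $[a',b']$ by Lemma \ref{fil}, with the constant path $y$ and $v=w$. By \eqref{sun} and Gronwall's lemma, $|\xi-y|\le C\delta$ on $[a',b']$. Using \eqref{sun} again, we get for $\delta_0$ small
\[
\pi_y(x'-\xi(s))\ge(r-2KC\delta)(b'-s)\ge\frac r2(b'-s).
\]
By Lemma \ref{cone}, $B(\xi(s),m+r(b'-s)/2)\subset\Omega$ on $[a',b']$. In particular $B(\xi(a'),\delta)\subset\Omega$. By \eqref{near} and \eqref{sun}, the chain $\hat\xi$ also stays within $C\delta$ of $y$ on $[a',b']$. There $\ell_{\hat\xi}\ge-\sigma_1$ and $\ell_\xi\le\sigma+C\delta k$. So, by \eqref{sun}, $\xi$ follows $\hat\xi$ within $C\delta$ on this interval.

In both cases we finish by applying Step 2 on $[a,a']$, with $(\delta,C\delta)$ in place of $(m,\delta)$.
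\end{proof}

\end{document}
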